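# Testing Independence over Unknown Partitions: Ranks, Conditioning, and Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to test independence when the structure of a distribution is described by $k$ unknown axis-aligned boxes. Our main result concerns conditional independence. Let $X,Y$ be binary, let $Z\in\mathbb R^d$ have an arbitrary law, and let the law of $(X,Y)$ given $Z$ be constant on each of $k$ unknown boxes, as in a decision tree with $k$ leaves. For fixed $d$, testing $X\perp Y\mid Z$ against alternatives at total variation distance $\varepsilon$ takes
$$\widetilde\Theta\big(k/\varepsilon^{4/3}+\sqrt k/\varepsilon^2\big)$$
samples. The sublinear rate available for a known partition is therefore lost, even when $d=1$, but testing remains polynomially cheaper in $1/\varepsilon$ than learning. For comparison, we also settle the unconditional problem. Testing mutual independence of the coordinates of a $k$-histogram takes $\widetilde\Theta(\min\{k^{4/5}/\varepsilon^{6/5},k^{5/6}/\varepsilon\}+\sqrt k/\varepsilon^2)$ samples in every fixed dimension $d\ge2$.

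## 1. Introduction

Conditional independence tests underlie causal discovery, feature selection and the validation of graphical models. When the conditioning variable is continuous, no valid test has nontrivial power without further assumptions (Shah and Peters, 2020). When it takes $k$ known values and $X,Y$ are binary, $\Theta(k^{6/7})$ samples are necessary and sufficient at constant accuracy (Canonne et al., 2018).

Tree models lie between these cases. The confounder acts through $k$ strata, but the strata are unknown, and merging two of them can create dependence that is absent from both. Estimating the model gives a test with $\widetilde O(k/\varepsilon^2)$ samples, whereas the lower bound inherited from known strata is sublinear in $k$. For identity and closeness testing, sublinear rates survive when the partition is unknown. To our knowledge, it was open whether they survive for conditional independence.

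We show that they do not, and we find the rate. The contributions are as follows.

1. **Conditional independence.** The sample complexity is $\widetilde\Theta(k/\varepsilon^{4/3}+\sqrt k/\varepsilon^2)$. The optimal test uses $Z$ only through its coordinatewise ranks.
2. **Nuisance and signal.** If the regressions of $X$ and $Y$ on $Z$ have $k$ pieces and the dependence is visible on $r\le k$ boxes, the smallest detectable signal with $n$ samples is, up to logarithms,
$$\frac kn+\frac{(k^2r)^{1/4}}{n^{3/4}}+\frac{r^{1/4}}{\sqrt n}.$$
The outer terms are the regression bias and the sampling noise. The middle term is their interaction, and it can exceed both.
3. **Unconditional independence.** Without conditioning, the exponent of $k$ is $4/5$ in every fixed dimension. We also determine the dependence on $\varepsilon$.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, Section 5 gives the tests, and Section 6 discusses limitations. All proofs are in Appendix A.

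## 2. Related Work

### 2.1 Conditional Independence Testing

For binary $X,Y$ and $Z\in[k]$, Canonne et al. (2018) proved the sharp bound
$$\Theta\big(\min\{k^{7/8}/\varepsilon,\ k^{6/7}/\varepsilon^{8/7}\}+\sqrt k/\varepsilon^2\big).$$
Neykov, Balakrishnan and Wasserman (2021) treated continuous $Z$ under smoothness assumptions, which exclude jumps at unknown locations. Our test starts from the products of regression residuals used by Shah and Peters (2020). Balakrishnan, Kennedy and Wasserman (2023) showed that the bias of such products is unavoidable when one has only black-box nuisance estimates. Our lower bound holds for an explicit nuisance class known to the tester.

### 2.2 Testing over Unknown Partitions

Diakonikolas, Kane and Nikishkin (2015, 2017) studied univariate closeness testing. We use their Ramsey reduction to order-based tests, and our unconditional lower bounds are reductions from theirs. Dyadic coverings by boxes appear in Diakonikolas, Kane and Peebles (2019), and sample-defined grids in Diakonikolas, Kane and Liu (2024). The closeness tester of the latter paper gives an independence test in $\mathcal A_k$ distance with $\widetilde O(k^{6/7}/\varepsilon^{\alpha_d})$ samples, where $\alpha_d$ is doubly exponential in $d$. Theorem 2(a) improves both exponents.

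### 2.3 Tolerant Testing and Moment Matching

A tolerant test must accept everything within distance $\varepsilon_1$ of the null. On $k$ symbols its cost includes a term of order $k(\varepsilon_1/\varepsilon^2)^2$, up to logarithms (Canonne et al., 2022). Setting $\varepsilon_1=k/n$ gives our exponent $4/3$. The main difficulty is to prove that this cost is forced although our null hypothesis is exact. We use the duality between moment matching and polynomial approximation (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2019) twice, in an algebra of label sequences.

## 3. Notation

**Boxes.** A box is a product of intervals. For a signed measure $\sigma$,
$$\|\sigma\|_{\mathcal A_r}=\sup\sum_{i=1}^r|\sigma(R_i)|,$$
where the supremum is over disjoint boxes. Its total variation norm is $\|\sigma\|_1$. A $k$-histogram is a density on $[0,1]^d$ that is constant on each box of a partition into at most $k$ boxes.

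**Conditional quantities.** For $X,Y\in\{0,1\}$ and $Z\sim\mu$, put
$$a(z)=\mathbb E[X\mid Z=z],\qquad b(z)=\mathbb E[Y\mid Z=z],\qquad \gamma(z)=\operatorname{Cov}(X,Y\mid Z=z).$$
Then $X\perp Y\mid Z$ exactly when $\gamma=0$ almost everywhere. We write $\gamma\mu$ for the signed measure $\gamma(z)\mu(dz)$.

**Asymptotics.** Tests must err with probability at most $1/3$. The dimension $d$ is fixed, $k$ exceeds an absolute constant, and $\varepsilon$ is below a small absolute constant. Constants $c,C>0$ depend only on $d$ and may change between lines. The notation $\widetilde O,\widetilde\Theta$ hides factors $C\log^C(k/\varepsilon)$.

**The rank grid.** Let $n=2^h$ and $\lambda=C\log n$. The coordinates of $n-1$ sample points cut each axis into $n$ *gaps*, with ties broken at random. For $0\le l\le h$, grouping consecutive gaps in sets of $2^{h-l}$ gives the *dyadic intervals of level $l$*. A *shape* $\ell=(\ell_1,\dots,\ell_d)$ specifies a level on each axis. Its *cells* are the products of intervals of those levels, and they partition the space.

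## 4. Theoretical Framework

### 4.1 Conditional Independence

**Definition 1.** The model $\mathcal P_k$ consists of the laws on $\{0,1\}^2\times\mathbb R^d$ for which each of $a,b$ is piecewise constant on a partition into at most $k$ boxes. The two partitions may differ, and $\mu$ is unrestricted.

**Theorem 1 (Conditional rate).** *For $d\ge1$ and $1\le r\le k$, the sample complexity of testing $\gamma=0$ against $\|\gamma\mu\|_{\mathcal A_r}\ge\varepsilon$ within $\mathcal P_k$ is*
$$\widetilde\Theta\left(\frac k\varepsilon+\frac{(k^2r)^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt r}{\varepsilon^2}\right).$$
*The lower bound holds even if $Z$ has a density and the whole conditional law of $(X,Y)$ is constant on each of $k$ intervals of the first coordinate.*

The two bounds are proved in Appendices A.2 and A.3.

**Corollary 1 (Total variation).** *Suppose the law of $(X,Y)$ given $Z$ is piecewise constant on an unknown partition into $k$ boxes. Testing $X\perp Y\mid Z$ against total variation distance at least $\varepsilon$ from every conditionally independent law takes $\widetilde\Theta(k/\varepsilon^{4/3}+\sqrt k/\varepsilon^2)$ samples.*

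The deduction is in Appendix A.4.

### 4.2 Unconditional Independence

Now let $p$ be a law on $\mathbb R^d$, $d\ge2$, and let $q=p_1\otimes\cdots\otimes p_d$ be the product of its marginals.

**Theorem 2 (Unconditional rates).**

*(a) For arbitrary $p$, testing $p=q$ against $\|p-q\|_{\mathcal A_k}\ge\varepsilon$ takes $\widetilde\Theta(k^{4/5}/\varepsilon^{6/5}+\sqrt k/\varepsilon^2)$ samples.*

*(b) For a $k$-histogram $p$, testing $p=q$ against $\|p-q\|_1\ge\varepsilon$ takes*
$$\widetilde\Theta\left(\min\left\{\frac{k^{4/5}}{\varepsilon^{6/5}},\frac{k^{5/6}}{\varepsilon}\right\}+\frac{\sqrt k}{\varepsilon^2}\right)$$
*samples.*

In (b), the product $q$ can have order $k^d$ pieces. Far fewer boxes suffice to see its distance from $p$.

**Proposition 1.** *If $p$ is a $k$-histogram and $D=\lceil\log_2 2k\rceil$, then*
$$\|p-q\|_1\le(1+2dD)\,\|p-q\|_{\mathcal A_{k(2D)^d}}.$$

These two results are proved in Appendices A.5 and A.6.

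## 5. Algorithms

### 5.1 The Conditional Test

1. Build the rank grid from $n-1$ observations of $Z$.
2. Let $\mathcal H$ consist of the functions $\sum_{i\le k}v_i1_{R_i}$, where the $R_i$ are disjoint, possibly empty, grid boxes and $v_i\in\{0,1/n,\dots,1\}$. Fit $\hat a,\hat b\in\mathcal H$ by least squares on $n$ new observations.
3. For each of $n$ further observations, draw a sign $W\in\{\pm1\}$ with mean $(X-\hat a(Z))(Y-\hat b(Z))$.
4. For every shape $\ell$ and every $s\in\mathcal S=\{2^i-1:1\le i\le h\}$, divide the signs in each cell into blocks of $2s$, in order of arrival, discarding the remainder. Score a block by the product of the majority signs of its two halves. Let $T_{\ell,s}$ be the sum of the scores.
5. Put $\beta=Ck\lambda/n$ and $\tau=100(h+1)^dn\beta+\sqrt{\lambda n}$. Reject if $\sqrt s\,T_{\ell,s}>\tau$ for some $\ell,s$.

Bounded scores prevent regression errors concentrated in a few cells from dominating the statistic.

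### 5.2 The Unconditional Test

One sample from $q$ can be assembled from $d$ samples from $p$. For a disjoint family of sets $B$, let $N_B,N'_B$ be the counts in independent Poisson$(n)$ samples from $p,q$. A *comparison with noise bound $v$* rejects if
$$\sum_B\big[(N_B-N_B')^2-N_B-N_B'\big]>\Lambda\sqrt v,\qquad \Lambda=C\log^Cn.$$
This is the $\ell_2$ statistic of Chan et al. (2014).

1. Build the rank grid. In case (a) put $H=h$. In case (b) put $H=2h$ and obtain levels $h+1,\dots,H$ by repeated bisection at midpoints.
2. For each shape $\ell$, compare its cells with $v=\max\{1,n^2\lambda^d/m_\ell\}$, where $m_\ell=2^{\sum_j\min(\ell_j,h)}$.
3. For each axis $j$ and each shape with $\ell_j=H$, draw a Poisson$(n)$ sample from $(p+q)/2$. In every occupied cell $B$, choose a random sample point $z^B$ and keep $B\cap\{z_j\le z_j^B\}$. Compare these sets with $v=\lambda n$ in case (a), and $v=\min\{\lambda n,3k\lambda^2\}$ in case (b).
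4. Reject if any comparison rejects.

## 6. Conclusion and Future Work

An unknown partition leaves independence testing sublinear in $k$, but makes conditional independence testing nearly linear. In the conditional problem, it costs as much as tolerating an arbitrary perturbation of size $k/n$.

We have not optimized the logarithmic factors or the dependence on $d$. The least-squares step is an exhaustive search, so Theorem 1 concerns samples and not running time. Its lower bound uses irregular laws of $Z$ and does not apply when $Z$ is known to be uniform. Sharp rates in that case, and for continuous $X,Y$, are left open.

## Appendix A. Detailed Proofs

### A.1 Preliminaries

For the upper bounds in Theorems 1 and 2(a), we may assume uniform marginals. Let $F_j$ be the $j$th marginal distribution function, and take independent uniform variables $V_j$. Then
$$U_j=F_j(Z_j-)+V_j\big(F_j(Z_j)-F_j(Z_j-)\big)$$
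is uniform, and $Z_j=F_j^{-1}(U_j)$ almost surely (Rüschendorf, 2009). Boxes in $Z$ pull back to boxes in $U$, so the model, null and alternative are preserved. The tests use only ranks, and the ranks of $U_j$ are those of $Z_j$ with ties broken by $V_j$.

Under a continuous marginal, a given gap has mass above $t$ with probability $(1-t)^{n-1}$. With probability at least $0.99$, therefore,
$$\text{every gap has marginal mass at most }\lambda/n.\tag{1}$$
We condition on (1) in both upper bounds. Every interval is a disjoint union of at most $2h$ dyadic intervals and at most two *remainders*, each contained in a finest interval. The same holds for the extended grid with $H$ in place of $h$.

**Lemma 1.** *Let $g_s(w)$ be the expected majority of $s$ independent signs of mean $w$, with $s$ odd. Then*
$$\tfrac14\min\{1,\sqrt s|w|\}\le|g_s(w)|\le\sqrt s|w|.$$

*Proof.* The function $g_s$ is odd, and
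$$g_s'(w)=s\binom{s-1}{(s-1)/2}2^{1-s}(1-w^2)^{(s-1)/2}.$$
The coefficient lies in $[\sqrt s/2,\sqrt s]$. The last factor lies in $[0,1]$ and is at least $1/2$ for $|w|\le s^{-1/2}$. Integrate from $0$. ∎

### A.2 Proof of Theorem 1 (Upper Bound)

**Step 1: Regression bias.** Shrink each box of $a$ to the largest grid box inside it and round its value. By (1), this gives an element of $\mathcal H$ with squared $L^2(\mu)$ error at most $2dk\lambda/n+n^{-2}$. Also $\log|\mathcal H|\le Ck\log n$.

For responses and predictors in $[0,1]$, least squares over a finite class satisfies
$$\mathbb E\|\hat a-a\|_2^2\le2\min_{f\in\mathcal H}\|f-a\|_2^2+C(1+\log|\mathcal H|)/n$$
(Györfi et al., 2002, Theorem 7.1). The same holds for $\hat b$. With probability at least $0.99$, both squared errors are at most $\beta$, and we condition on such a fit.

Define $\sigma(dz)=\mathbb E[W\mid Z=z]\,\mu(dz)$. Since $\mathbb E[W\mid Z]=\gamma+(a-\hat a)(b-\hat b)$, Cauchy–Schwarz gives
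$$\|\sigma-\gamma\mu\|_1\le\beta.\tag{2}$$

**Step 2: Fluctuations.** Fix a shape, and condition on the cell containing each observation of the last sample. Cell $B$ then holds $N_B$ independent signs of mean $w_B=\sigma(B)/\mu(B)$. The conditional mean of $T_{\ell,s}$ is
$$E_{\ell,s}=\sum_B\lfloor N_B/(2s)\rfloor\,g_s(w_B)^2.$$
There are at most $n/(2s)$ independent scores. Hoeffding's inequality and a union bound show that, with probability at least $0.99$,
$$\sqrt s\,|T_{\ell,s}-E_{\ell,s}|\le\sqrt{\lambda n}\quad\text{for all }\ell,s.\tag{3}$$

**Step 3: The null.** If $\gamma=0$, then (2) gives $\mathbb E\sum_BN_B|w_B|\le n\beta$ for each shape. With probability at least $0.99$, all these sums are at most $100(h+1)^dn\beta$. Lemma 1 and $g_s^2\le|g_s|$ yield
$$\sqrt s\,E_{\ell,s}\le\tfrac12\sum_BN_B|w_B|.$$
By (3), the test accepts.

**Step 4: The alternative.** Take $n$ to be the claimed bound times a sufficiently large polylogarithmic factor. Decompose the $r$ witnessing boxes into cells, discarding the remainders. By (1) and (2), the cells have total $|\sigma|$-discrepancy at least $\varepsilon/2$. Hence some shape $\ell$ has a family $\mathcal B$ of at most $K=r(2h)^d$ cells with
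$$\sum_{B\in\mathcal B}|\sigma(B)|\ge\eta:=\frac{\varepsilon}{2(h+1)^d}.$$

Put $y_B=N_B|w_B|$. The sum $\sum_{\mathcal B}y_B$ consists of $n$ independent terms in $[0,1]$ and has mean at least $n\eta$. It is at least $n\eta/2$ with probability $0.99$. After removing cells with $N_B<2$ or $w_B=0$, the remaining sum $A$ is at least $n\eta/2-K\ge n\eta/4$.

For a remaining cell, choose the largest $s\in\mathcal S$ not exceeding $\min\{N_B/2,w_B^{-2}\}$. It is at least a third of that minimum. By Lemma 1, this cell contributes to $\sqrt s\,E_{\ell,s}$ at least
$$\frac{N_Bw_B^2\sqrt s}{64}\ge\frac1{160}\min\left\{\frac{y_B^2}{\sqrt{N_B}},\ y_B\right\}.$$
Separate the cells according to which term attains this minimum. One group carries half of $A$. Using Cauchy–Schwarz and $\sum_{\mathcal B}\sqrt{N_B}\le\sqrt{Kn}$, we obtain
$$\sum_{s\in\mathcal S}\sqrt s\,E_{\ell,s}\ge c\min\left\{\frac{n^2\eta^2}{\sqrt{Kn}},\ n\eta\right\}.$$
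If this exceeds $2h\tau$, then (3) forces rejection. Since $\tau=\widetilde O(k+\sqrt n)$, it suffices, up to logarithms, that
$$n\varepsilon\ge k+\sqrt n,\qquad n^2\varepsilon^2\ge(k+\sqrt n)\sqrt{rn}.$$
Both inequalities hold for our choice of $n$. ∎

### A.3 Proof of Theorem 1 (Lower Bound)

It suffices to take $d=1$, since independent uniform coordinates can be appended. Put $L=\lceil C\log(k/\varepsilon)\rceil$ with $C$ large. Call the four values of $(X,Y)$ *letters*.

A *profile* is a finite ordered list of pieces, each with a positive length and a law on the letters. If its total length is $T$, it defines a distribution with $Z$ uniform on $[0,T]$. Its *word* lists the letters of a Poisson$(T)$ sample in increasing order of $Z$. A profile with at most $k$ pieces is *null* if every piece has a product law, and *far* if $\|\gamma\mu\|_{\mathcal A_r}\ge2\varepsilon$.

**Step 1: Reduction to words.**

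**Lemma 2.** *Suppose two random profiles have total length at least $t$ and are, respectively, null and far with probability at least $0.95$. If the laws of their words are within $0.01$ in $\ell_1$, every test needs at least $ct$ samples.*

*Proof.* Consider a test using $n$ samples. For integers $j_1<\dots<j_n$ and a word $\omega$ of length $n$, give it the observations $(\omega_i,j_i+V_i)$ in random order, with independent uniform $V_i$. Let $\phi(j,\omega)$ be its rejection probability.

Colour $\{j_1,\dots,j_n\}$ by the vector $(\lfloor100\phi(j,\omega)\rfloor)_\omega$. Ramsey's theorem gives an infinite set $z_1<z_2<\cdots$ and a function $\phi^*(\omega)$ that is within $0.01$ of $\phi(j,\omega)$ on all its $n$-subsets.

Given a null or far profile, cut its domain into $N$ equal intervals. Give each interval the letter law at its midpoint, and map the $i$th affinely onto $[z_i,z_i+1)$. For large $N$, this is a null or alternative instance of the testing problem, with at most $k$ pieces. Except with probability $n(n+k)/N$, the $n$ observations fall in distinct intervals containing no breakpoint.

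Thus $\phi^*$, applied to $n$ sorted observations from the profile, errs with probability at most $1/3+0.02$. If $1\le n\le ct$, the Poisson word has at least $n$ letters with probability $0.99$. Apply $\phi^*$ to a uniformly chosen subword of length $n$. It rejects the first random profile with probability at most $1/3+0.08$, and the second with probability at least $2/3-0.08$. This is a contradiction. ∎

**Step 2: An algebra of words.** Work in the complex Banach algebra of $\ell_1$ functions on finite words, with multiplication given by concatenation and unit $1$ the empty word. A piece of length $t$ and letter law $u$ has word law $e^{t(u-1)}$. The word law of a profile is the ordered product over its pieces. Define
$$\chi(x,y)=\tfrac14(-1)^{x+y},\qquad u_w(x,y)=\tfrac14+w\chi(x,y),\qquad G=u_0-1.$$
For $|w|\le1$, the letter law $u_w$ has covariance $w/4$.

For a finite measure $\nu$ on pairs $(\rho,v)$, where $\rho\in(0,1]$ and $v$ is a letter, set
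$$D[\nu]=\int(e^{\rho(v-1)}-1)\,d\nu.$$
Suppose $\nu\ge0$. Start with a piece of length $s$ and law $u$. At each point $(t,\rho,v)$ of a Poisson process of intensity $dt\otimes\nu$ on this piece, insert a new piece of length $\rho$ with the deterministic letter $v$. Conditioning on the number of insertions shows that the resulting word law is
$$\exp\big(s(u-1+D[\nu])\big).\tag{4}$$
Every inserted piece has a product law, because its letter is deterministic.

We will use the Dyson expansion in the following form. If $\|e^{tA}\|\le1$ for all $t\ge0$, the term of order $j$ in $B$ in $e^{s(A+B)}$ has norm at most $(s\|B\|)^j/j!$. In particular,
$$\|e^{s(A+B)}-e^{sA}\|\le e^{s\|B\|}-1.\tag{5}$$

**Step 3: Imitating dependence, and the term $k/\varepsilon$.** Markov's polynomial inequality states that $\|P'\|_{[0,1]}\le2L^2\|P\|_{[0,1]}$ when $\deg P\le L$, in supremum norm. It implies $|P(0)|\le2\|P\|_{[1/(4L^2),1]}$. By the Hahn–Banach and Riesz theorems, there is a real signed measure $\kappa$ on $[1/(4L^2),1]$ with
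$$\|\kappa\|_1\le2,\qquad\int P\,d\kappa=P(0)\quad(\deg P\le L).$$
Let $\nu=\rho^{-1}\kappa(d\rho)\otimes\chi$, with Jordan parts $\nu^\pm$, and put $D_\pm=D[\nu^\pm]$. Then
$$\|\nu\|_1\le8L^2,\qquad\int\rho\,d|\nu|\le2.\tag{6}$$
Expand $(e^{\rho(v-1)}-1)/\rho$ in powers of $\rho$. Integration against $\kappa$ removes the powers $1,\dots,L$, and the constant term gives $\sum_v\chi(v)(v-1)=\chi$. Hence
$$\|D_+-D_--\chi\|\le2\sum_{j\ge L+2}\frac{2^j}{j!}\le C2^{-L}.\tag{7}$$

Fix $w=32\varepsilon$, and for now take $s=ck/(L^2\varepsilon)$. Compare the base law $u_0$ with insertions $w\nu^+$ to the base law $u_w$ with insertions $w\nu^-$. By (4), (5) and (7), their word laws are within $0.01$.

By (6), with probability at least $0.98$ each profile has at most $k/4$ insertions, of total length at most $s$. The first profile is then null. The second has $\int\gamma\,d\mu\ge w/8$, so it is far. Lemma 2 gives
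$$n\ge ck/(L^2\varepsilon).\tag{8}$$

**Step 4: Complex insertion rates.** Now let $s\ge1$ be an integer, and define
$$M=\frac1{32L^2\sqrt s},\qquad F(\alpha,\alpha')=\exp\big(s(G+\alpha D_++\alpha'D_-)\big).$$
For $\alpha,\alpha'\ge0$, this is the word law of a random profile all of whose pieces have product laws.

**Lemma 3.** *For all complex $|\alpha|,|\alpha'|\le2M$, we have $\|F(\alpha,\alpha')\|\le C$.*

*Proof.* Put $B=\alpha D_++\alpha'D_-$. The measure $\alpha\nu^++\alpha'\nu^-$ has norm at most $1/(2\sqrt s)$, so $\|B\|\le s^{-1/2}$. The Dyson expansion gives
$$\|e^{G+B}-Q-E\|\le\frac1s,\qquad Q=e^G,\qquad E=\int_0^1e^{tG}Be^{(1-t)G}\,dt.$$
The coefficients of $E$ sum to zero. Moreover, $E$ is a combination, of total weight at most $s^{-1/2}$, of word laws whose lengths are Poisson with mean at most $2$. Therefore
$$\sum_{|\omega|=j}|E(\omega)|\le s^{-1/2}\frac{2^j}{j!},\qquad\text{while}\qquad Q(\omega)=\frac{e^{-1}4^{-j}}{j!}\quad(|\omega|=j).$$
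It follows that $\sum_\omega|E(\omega)|^2/Q(\omega)\le e^{17}/s$. Summing the pointwise inequality
$$|Q+E|\le Q+\operatorname{Re}E+\frac{|E|^2}{2Q}$$
gives $\|e^{G+B}\|\le1+C/s$. Raise this to the power $s$. ∎

**Step 5: Extrapolation to signed rates.** Suppose $x:=4L^2w/M\le1$. For a real bivariate polynomial $P$ of total degree at most $L$, Markov's inequality bounds its $j$th derivative in direction $(1,-1)$ on $[0,M]^2$ by $(4L^2/M)^j\|P\|_{[0,M]^2}$. Taylor's formula then gives
$$\left|\frac{P(w,-w)+P(-w,w)}2-P(0,0)\right|\le(\cosh x-1)\|P\|_{[0,M]^2}\le x^2\|P\|_{[0,M]^2}.$$
So this functional of $P$ is represented by a real signed measure $\xi$ on $[0,M]^2$ with $\|\xi\|_1\le x^2$. Taking $P=1$ shows that its Jordan parts $\xi^\pm$ have a common mass $\theta\le x^2$.

By Lemma 3 and Cauchy's estimate, the homogeneous Taylor term of $F$ of degree $j$ has norm at most $C2^{-j}$ on $|\alpha|,|\alpha'|\le M$. Thus the representation holds for $F$ with error $C2^{-L}$. By (5) and (7), $F(\pm w,\mp w)$ is within $Cs2^{-L}$ of $e^{s(u_{\pm w}-1)}$, provided $s2^{-L}\le1$. Consequently,
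$$\left\|\frac{e^{s(u_w-1)}+e^{s(u_{-w}-1)}}2+\int F\,d\xi^--e^{sG}-\int F\,d\xi^+\right\|\le Cs2^{-L}.\tag{9}$$

**Step 6: The middle term.** If $r<\varepsilon k$, the middle term is at most $k/\varepsilon$. If $r=1$, it is at most $k/\varepsilon+1/\varepsilon^2$. In the remaining cases, set
$$K=\lfloor r/2\rfloor,\qquad s=\left\lfloor L^{-13}\left(\frac{k}{K\varepsilon^2}\right)^{2/3}\right\rfloor.$$
If $s=0$, the middle term is $O(kL^{13})$ and (8) suffices. Assume $s\ge1$. Since $k/K\le3/\varepsilon$,
$$x=128L^4w\sqrt s\le CL^{-5/2}\le1.$$

Build two random profiles, each by concatenating $K$ independent segments.

- In the first, a segment is, with probability $1/(1+\theta)$, one piece of length $s$ and law $u_0$. Otherwise, draw $(\alpha,\alpha')\sim\xi^+/\theta$ and use the profile with word law $F(\alpha,\alpha')$.
- In the second, a segment is, with probability $1/(1+\theta)$, one *signal* piece of length $s$ and law $u_w$ or $u_{-w}$, chosen fairly. Otherwise, proceed as above with $\xi^-/\theta$.

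By (9), the two word laws differ by at most $CKs2^{-L}\le0.01$. By (6), the expected number of insertions in either profile is at most
$$K\theta\cdot8L^2sM\le Kx^2\sqrt s\le CL^8K\varepsilon^2s^{3/2}\le CL^{-11}k.$$
Their expected total length is at most
$$K\theta\cdot2sM\le8KsL^2wx\le CL^{-1/2}Ks.$$
The expected number of non-signal segments in the second profile is at most $K\theta\le CL^{-5}K$.

With probability at least $0.95$, therefore, each profile has at most $k/4$ insertions and total length at most $2Ks$, and the second has at least $K/2$ signal pieces. There are then at most $K+k/2\le k$ pieces, and the first profile is null. The signal pieces of the second witness $\|\gamma\mu\|_{\mathcal A_r}\ge w/16=2\varepsilon$. Lemma 2 gives
$$n\ge cKs\ge cL^{-13}(k^2r)^{1/3}\varepsilon^{-4/3}.$$

**Step 7: The last term.** Let $Z$ be uniform on $[0,1]$. Compare the constant law $u_0$ with laws $u_{\pm4\varepsilon}$ on $r$ equal intervals, using independent fair signs. For $n$ samples, one plus the chi-square divergence of the mixture from the null equals
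$$\mathbb E\Big(1+\frac{16\varepsilon^2}r\sum_{i=1}^re_i\Big)^n\le\exp(128n^2\varepsilon^4/r),$$
where the $e_i$ are independent fair signs. Thus $n\ge c\sqrt r/\varepsilon^2$. ∎

### A.4 Proof of Corollary 1

In this model $\|\gamma\mu\|_{\mathcal A_k}=\int|\gamma|\,d\mu$. Let $\Delta$ be the $L^1$ distance to the conditionally independent laws. Replacing each conditional law by the product of its marginals gives $\Delta\le4\int|\gamma|\,d\mu$.

Conversely, the function $(v_{00}v_{11}-v_{01}v_{10})/\sum v_{xy}$ is $1$-Lipschitz in $\ell_1$ on $\mathbb R_+^4$, since each partial derivative is, up to sign, a product of two probabilities. Apply it to the four densities in $z$, with respect to a common dominating measure. It vanishes for a conditionally independent law, so $\int|\gamma|\,d\mu\le\Delta$. Now use Theorem 1 with $r=k$. ∎

### A.5 Proof of Proposition 1

Write $\sigma=p-q$. On each axis, build a binary tree of depth at most $D$ whose leaves are the intervals between consecutive endpoints of the boxes. Refine the partition into at most $k(2D)^d$ boxes $R$ whose sides $R_j$ are tree nodes.

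For an internal node $I$ on axis $j$, with left child $I'$, put
$$\psi_I=1_{I'}-\frac{|I'|}{|I|}1_I,\qquad\delta_I=\int\psi_I\,dp_j.$$
Replacing the average of $p_j$ on $I$ by its averages on the two children changes it by $2|\delta_I|$ in $L^1$. Since $p$ is constant on $R$ and $p_j$ is constant on leaves, telescoping over nodes and coordinates gives
$$\int_R|p-q|\le|\sigma(R)|+2\sum_jq_{-j}(R_{-j})\sum_{I\subseteq R_j}|\delta_I|.$$
Here the subscript $-j$ omits coordinate $j$. Let $Y_I$ be the disjoint union of the sets $R_{-j}$ with $R_j\supseteq I$. Summing over $R$,
$$\|\sigma\|_1\le\sum_R|\sigma(R)|+2\sum_j\sum_I|\delta_I|\,q_{-j}(Y_I).$$

On $I\times Y_I$, the density $p$ does not depend on $z_j$. Hence $\int_{I\times Y_I}\psi_I\,d\sigma=-\delta_Iq_{-j}(Y_I)$. The integral over the whole slab $\{z_j\in I\}$ is zero, because $p$ and $q$ have the same marginals. The rest of the slab consists of the boxes with $R_j\subsetneq I$, on each of which $\psi_I$ is a constant of modulus at most one. Therefore
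$$|\delta_I|\,q_{-j}(Y_I)\le\sum_{R:\,R_j\subsetneq I}|\sigma(R)|.$$
Each $R$ occurs for at most $D$ nodes on each axis. ∎

### A.6 Proof of Theorem 2

By Proposition 1, in both cases the alternative has $\widetilde O(k)$ disjoint boxes whose total discrepancy under $\sigma=p-q$ is $\varepsilon$, up to logarithms. Take $n$ to be the claimed bound times a sufficiently large polylogarithmic factor.

**Step 1: Comparisons.** Suppose $n^2\sum_Bq(B)^2\le v$, where $v\ge1$. The comparison statistic has mean $S=n^2\sum_B\sigma(B)^2$. A summand with Poisson means $t,t'$ has variance $4(t-t')^2(t+t')+2(t+t')^2$. The total variance is thus at most $4S\sqrt V+2V$, where
$$V=n^2\sum_B(p(B)+q(B))^2\le2S+8v.$$
By Chebyshev's inequality, the comparison errs with probability $O(\Lambda^{-1/2})$ if $S=0$ or $S\ge2\Lambda\sqrt v$.

The noise bounds in Section 5.2 are valid. By (1), a cell of shape $\ell$ has $q$-mass at most $\lambda^d/m_\ell$. For the sets cut along axis $j$,
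$$n^2\sum_Bq(B)^2\le n^2\sum_Jp_j(J)^2\le\lambda n,$$
where $J$ ranges over the finest intervals. In case (b), at most $2k$ gaps contain a breakpoint of $p_j$, and they contribute at most $2k\lambda^2$. Every other gap is divided into $n$ intervals of equal mass, and these contribute at most $\lambda$ in total. A union bound now controls the null.

**Step 2: Decomposing the alternative.** Split each side of each witnessing box into dyadic intervals and remainders. Classify the resulting products by recording, on each axis, either a level or "remainder". Some class has $K=\widetilde O(k)$ disjoint pieces with total discrepancy $\eta$, where $1/\eta=\widetilde O(1/\varepsilon)$.

**Step 3: No remainder, or at least two.** With no remainder, the pieces are cells of one shape. With at least two, enlarge the remainders to finest intervals. This gives at most $K$ cells of one shape, of total $q$-mass at most $K\lambda^2/n^2\le\eta/4$. Their $p$-mass is at least $3\eta/4$. In either case, some $K'\le K$ cells of a shape $\ell$ have total discrepancy at least $\eta/2$, so $S\ge n^2\eta^2/(4K')$.

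If all $\ell_j\le h$, then $K'\le\sqrt{Km_\ell}$, and $n=\widetilde O(\sqrt k/\varepsilon^2)$ ensures $S\ge2\Lambda\sqrt v$. Otherwise $m_\ell\ge n$, and $n=\widetilde O(k^{2/3}/\varepsilon^{4/3})$ suffices. The quantity $k^{2/3}/\varepsilon^{4/3}$ is at most $\sqrt k/\varepsilon^2$ when $\varepsilon\le k^{-1/4}$. For larger $\varepsilon$, it is at most both $k^{4/5}/\varepsilon^{6/5}$ and $k^{5/6}/\varepsilon$.

**Step 4: Exactly one remainder.** Let it lie on axis $j$, and put $\bar p=(p+q)/2$. Each piece is a slice of a cell $B$ of a fixed shape with $\ell_j=H$. Define $f_B(t)=\sigma(B\cap\{z_j\le t\})$. Across any slice, $f_B$ changes by at most twice that slice's $\bar p$-mass.

A piece $P$ with $|\sigma(P)|=y$ has $|f_B|\ge y/2$ at one end. Hence $|f_B|\ge y/4$ on an adjacent portion of $P$ of $\bar p$-mass $y/8$, and
$$\int_Pf_B(z_j)^2\,d\bar p\ge y^3/128.$$
Since $n\bar p(B)\le\lambda$, cell $B$ is occupied with probability at least $n\bar p(B)/(2\lambda)$. Summing over the pieces and using convexity gives
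$$\mathbb ES\ge\frac{n^3\eta^3}{256\lambda K^2}.$$
The cells contribute independently to $S$, each at most $4\lambda^2$. Thus $S\ge\mathbb ES/2$ with probability $0.99$ once $\mathbb ES\ge C\lambda^2$. Rejection follows when $n^3\varepsilon^3/k^2$ exceeds $\sqrt v$ by a polylogarithmic factor. This takes $\widetilde O(k^{4/5}/\varepsilon^{6/5})$ samples for $v=\lambda n$, and $\widetilde O(k^{5/6}/\varepsilon)$ for $v=3k\lambda^2$.

**Step 5: Lower bounds.** Given densities $f,g$ on $[0,1]$, define on $[0,1]^d$
$$p(z)=f(z_1)1\{z_2<1/2\}+g(z_1)1\{z_2\ge1/2\}.$$
Then $p-q=\pm(f-g)/2$ on the two halves. So univariate closeness testing reduces to our problem, with constant changes in $k$ and $\varepsilon$.

Diakonikolas, Kane and Nikishkin (2017, Theorem 1.3) prove the following on a sufficiently large discrete line, whose points we spread over equal intervals. Distinguishing $f=g$ from $\|f-g\|_{\mathcal A_k}\ge\varepsilon$ takes $\Omega(m)$ samples, where $m=k^{4/5}/\varepsilon^{6/5}$, even for histograms with $O(k+m)$ pieces. The bound $\Omega(\sqrt k/\varepsilon^2)$ holds already on $k$ fixed intervals (Paninski, 2008). This proves (a), and proves (b) for $\varepsilon\ge\varepsilon_*:=k^{-1/6}$, where $m\le k$.

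For $\varepsilon<\varepsilon_*$, take the hard instances at accuracy $\varepsilon_*$. Mix them, with weight $\varepsilon/\varepsilon_*$, into a common uniform density on a disjoint interval, and rescale. With high constant probability, $n$ samples from the mixtures can be simulated from $O(n\varepsilon/\varepsilon_*)$ original samples. Since the original instances need $\Omega(k)$ samples, $n=\Omega(k^{5/6}/\varepsilon)$. ∎
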